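# The iteration complexity of distributed stochastic methods for strongly concave-convex saddle point problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study bilinearly coupled saddle point problems over weight-balanced directed networks, where each node draws one stochastic gradient and communicates once per iteration. Qureshi and Khan proved that their method GT-SGDA approaches a noise-dependent ball at some linear rate. We propose GT-ASPD, an accelerated stochastic primal-dual method with gradient tracking. With fixed parameters, it reaches an explicit ball at an accelerated linear rate. With growing batches, it converges to the saddle point with linear speedup. A lower bound for zero-respecting methods matches its complexity up to an absolute constant, logarithms included, when the accuracy is high and the mixing time is at least logarithmic in the condition number. This complexity exceeds the sum of the noiseless and the statistical complexities: a squared logarithm of the noise-to-accuracy ratio is unavoidable, even when all nodes hold the same data.**

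*Index Terms*— **Saddle point problems, distributed stochastic optimization, acceleration, gradient tracking, lower bounds**

## I. Introduction and Related Work

Regression, policy evaluation, and many other learning tasks lead to the problem
$$\min_x\max_y\; G(x)+\langle y,\overline Px\rangle-H(y),$$
with $G$ convex, $H$ strongly convex, and $\overline P$ of full column rank. Gradient descent ascent solves it at a linear rate [3]. For data spread over $n$ nodes and noisy gradients, Theorem 1 of Qureshi and Khan [1] states that **GT-SGDA** converges linearly to an error ball whose size depends on the variance. It quantifies neither the rate nor the ball. The bound for the deterministic counterpart [2] contains the term $\gamma^6(L/\mu)^3(1-\lambda)^{-4}\log(1/\epsilon)$, where $\gamma$ is the condition number of $\overline P$, $L/\mu$ is that of the costs, and $1-\lambda$ is the spectral gap.

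On a single machine with exact gradients, accelerated and optimal methods are given in [4], [5]. Stochastic methods appear in [6], [7], and [6] lists one-sided strong convexity as an open direction. The closest distributed result is [8]. It is accelerated and stochastic, but it needs strong convexity in both variables, convex local costs, and a common coupling matrix. For distributed stochastic minimization, the recent methods [9], [10] are optimal up to logarithmic factors. Nonconvex local costs are handled in [11] by repeated mixing, which multiplies the communication cost by a logarithm of the condition number.

In this paper, we determine the complexity of the problem in [1], including the logarithms. Let $\kappa$ be the condition number defined in Section II, $\tau=1/(1-\lambda)$, $\Delta$ the initial error, and $\sigma^2$ the variance. Suppose that $\sigma^2\le\Delta$, $\log\kappa\le\tau$, and $\sigma^2/\epsilon$ exceeds a fixed polynomial in $\kappa\tau$. The number of iterations needed to reach error $\epsilon$ is then
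$$\Theta\left(\tau\log\Big(2+\frac n\tau\Big)+\tau\sqrt\kappa\,\Big(\log\frac\Delta\epsilon+\log^2\frac{\sigma^2}{\epsilon}\Big)+\frac{\sigma^2}{n\epsilon}\right).\tag{1}$$

Our contributions are as follows. (i) **GT-ASPD** attains (1) with nonconvex local costs, and its guarantee depends neither on $\gamma$ nor on data heterogeneity. (ii) Every term of (1) is necessary for zero-respecting methods. To our knowledge, the necessity of the squared logarithm is new even for minimization. (iii) For symmetric weights, both results hold with $\tau$ of order $(1-\lambda)^{-1/2}$.

We build on several known ideas. The inner recursion is a variant of the accelerated schemes in [12]. Restarts follow [13], and the growth property behind them is in the spirit of [14]. We combine gradient tracking [15] with waveform relaxation [16]. The lower bound uses Nesterov's chain [17], split across nodes as in [18] or randomly masked as in [19], [20]. Masked chains on graphs are studied in [21], and lower bounds on directed graphs in [22].

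Section II states the problem and Section III gives two motivating cases. Section IV develops the method, Section V contains the results and their proofs, and Section VI concludes.

**Basic notation:** We write $|\cdot|$ for the Euclidean and spectral norms. A bold letter $\mathbf v=(v_1,\dots,v_n)$ stacks one vector per node. Its average is $\bar v$, and its disagreement is $\tilde{\mathbf v}=(v_i-\bar v)_i$. For random vectors, $\|v\|^2=\mathbb E|v|^2$ and $\|\mathbf v\|^2=\frac1n\sum_i\mathbb E|v_i|^2$. All constants hidden in $O$, $\Omega$, and $\Theta$ are absolute.

## II. Problem Formulation

Node $i$ holds $f_i(x,y)=g_i(x)+\langle y,P_ix\rangle-h_i(y)$. With $G,H,\overline P$ denoting the averages of the $g_i,h_i,P_i$, the network solves
$$\mathbf P:\quad\min_{x\in\mathbb R^{p_x}}\max_{y\in\mathbb R^{p_y}}\ \frac1n\sum_{i=1}^nf_i(x,y).$$

**Assumption 1.** *The graph is strongly connected and carries a doubly stochastic weight matrix $W$ with $|W-\frac1n\mathbf 1\mathbf 1^\top|\le\lambda<1$.*

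**Assumption 2.** *Each $g_i$ is $L_1$-smooth and each $h_i$ is $L_2$-smooth. The function $G$ is convex, $H$ is $\mu$-strongly convex, and $|\overline Px|\ge\sigma_m|x|$ for all $x$, where $\sigma_m>0$. We set $\mu_x=\sigma_m^2/L_2$.*

**Assumption 3.** *Node $i$ knows $P_i$ and can query $(\nabla_xf_i,\nabla_yf_i)$ with an error $(\xi_x,\xi_y)$. Given the past, the errors have mean zero, are independent across nodes, and satisfy $\mathbb E\big[|\xi_x|^2/\mu_x+|\xi_y|^2/\mu\big]\le\sigma^2$.*

This is the setting of [1], whose algorithm also uses and transmits the $P_i$, with three points made precise:

- We define $\lambda$ by the spectral norm, which is below one when the self-weights are positive.
- The rank condition is placed on $\overline P$, as in [2], since full-rank $P_i$ can average to zero.
- Independence across nodes is used only for the factor $1/n$ in the variance terms. Without it, the upper bounds hold with that factor removed.

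We rescale the variables to $\sqrt{\mu_x}\,x$ and $\sqrt\mu\,y$, and keep their names. As in [5], define
$$\kappa_x=\frac{L_1L_2}{\sigma_m^2},\qquad\kappa_y=\frac{L_2}{\mu},\qquad\kappa=\max\{\kappa_x,\kappa_y\}.$$
After rescaling, $g_i$ is $\kappa_x$-smooth, $h_i$ is $\kappa_y$-smooth, $H$ is $1$-strongly convex, and $|\overline Px|\ge\sqrt{\kappa_y}\,|x|$.

For $z=(x,y)$, let
$$\phi_i(z)=g_i(x)+h_i(y),\qquad\phi=\frac1n\sum_i\phi_i,\qquad Jz=(\overline P^\top y,-\overline Px).$$
The matrix $J$ is skew-symmetric. The saddle point $z^*$ exists and is unique because $H$ and $G+H^*(\overline P\,\cdot)$ are strongly convex. It satisfies $\nabla\phi(z^*)+Jz^*=0$. By subtracting its known coupling terms, node $i$ obtains an unbiased sample $\widehat\nabla\phi_i$ with variance at most $\sigma^2$. We write $\widehat\nabla\phi(\mathbf w)=(\widehat\nabla\phi_i(w_i))_i$.

In one *iteration*, each node makes at most one query and then sends one message to its out-neighbors. All nodes start at the origin, and $|z^*|^2\le\Delta$. If $\mathbf z$ stacks the estimates after $k$ iterations, the error is $\mathcal E_k=\|\mathbf z-z^*\|^2$. It accounts for both the optimality gap and the disagreement.

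With $\tau=1/(1-\lambda)$, multiplication by $W^r$ takes $r$ iterations and satisfies
$$\overline{W^r\mathbf v}=\bar v,\qquad\|\widetilde{W^r\mathbf v}\|\le e^{-r/\tau}\|\tilde{\mathbf v}\|.\tag{2}$$

The query of node $i'$ at iteration $k'$ is *visible* from $(i,k)$ if $k'<k$ and a path of at most $k-k'$ hops leads from $i'$ to $i$. A coordinate is *available* at $(i,k)$ if it is nonzero in a visible answer, or is connected to such a coordinate through nonzero entries of the $P_j$. A method is *zero-respecting* if the query of node $i$ at iteration $k$, and its estimate after $k-1$ iterations, vanish outside the available coordinates. Such a method may be randomized and may send arbitrarily long messages. The class contains the usual linear-span methods and the method proposed below.

## III. Motivation

### A. Regularized regression

The problem $\min_xG(x)+\frac12|\overline Px-\bar b|^2$ has the form $\mathbf P$ with $h_i(y)=\frac12|y|^2+\langle b_i,y\rangle$. Here $\kappa=\max\{1,L_1/\sigma_m^2\}$ does not involve the largest singular value of the data matrix. A method that exchanges the $P_i$ should therefore be able to avoid the powers of $\gamma$ found in [2].

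### B. Large networks

One reason to use $n$ nodes is to reduce the error from $\sigma^2$ to $\sigma^2/n$. At the best noiseless rate, this reduction would take about $\tau\sqrt\kappa\log n$ iterations, during which the network draws more than enough samples. Our results show that, for large $n$, the worst-case cost is $\Theta(\tau\sqrt\kappa\log^2n)$. Each step of progress needs many fresh samples, and these must be gathered from distant nodes before the next step can use them.

## IV. Algorithm development

The method runs in epochs of $N=\lceil100\sqrt\kappa\rceil$ steps. Set $\delta=2^{-15}$, $\alpha_t=\frac{128\,t}{N(N+1)}$, and $A_t=\sum_{l=1}^t\alpha_l$. Then
$$A_N=64,\qquad\frac{\alpha_t^2}{A_t}\le\frac1{32\kappa},\qquad\sum_{t=1}^N\alpha_t^2\le\frac{2^{13}}N.\tag{3}$$
Each node sets $u_0=v_0$ to its current estimate and computes, for $t=1,\dots,N$,
$$w_t=\frac{A_{t-1}v_{t-1}+\alpha_tu_{t-1}}{A_t},\quad u_t=(I+\alpha_tJ)^{-1}(u_{t-1}-\alpha_tq_t),\quad v_t=\frac{A_{t-1}v_{t-1}+\alpha_tu_t}{A_t}.\tag{4}$$
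Here $q_t$ is the node's estimate of $\nabla\phi(w_t)$. Since $J$ is skew-symmetric, $|(I+\alpha_tJ)^{-1}|\le1$. After one singular value decomposition of $\overline P$, a step costs $O(p_xp_y)$ operations.

Each node also keeps a correction $c_i$ that tracks $c_i^*=\nabla\phi_i(z^*)-\nabla\phi(z^*)$. The $q_t$ are produced by one of two rules.

**Batch rule.** Each node averages $r$ samples at its point $w_t$, and the network sets
$$\mathbf q_t=W^r\big(\widehat\nabla\phi(\mathbf w_t)-\mathbf c\big).\tag{5}$$
When the current distance to $z^*$ is at most $R$, we require
$$11\kappa(\kappa R+\sigma)e^{-r/\tau}\le\delta R,\qquad2^{16}\sigma^2\le nrNR^2.\tag{6}$$
This forces $r=\Omega(\tau\log\kappa)$ even without noise. The second rule shares that cost among about $\log\kappa$ steps.

**Sweep rule.** Split the epoch into blocks of $B=\lceil\log_2(2\kappa)\rceil$ consecutive steps, the last possibly shorter. Given trial values $\mathbf q=(\mathbf q_t)_t$ for a whole block, let $\mathbf w(\mathbf q)$ be the points that (4) produces from the state at the start of the block.

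Draw one sample $\widehat\nabla\phi(\mathbf z)$ at the starting point $\mathbf z$ of the epoch. For every $t$ in the block, let $\mathbf p_t^{-1}$ be this sample and let $\mathbf q^0_t=\mathbf p_t^{-1}-\mathbf c$. For $s=0,\dots,S-1$, where $S=\lceil\log_2(160\kappa^3/\delta)\rceil$, compute
$$\mathbf p^s=\widehat\nabla\phi(\mathbf w(\mathbf q^s)),\qquad\mathbf q^{s+1}=W^r(\mathbf q^s+\mathbf p^s-\mathbf p^{s-1}).\tag{7}$$
Then execute the block with $\mathbf q^S$. Thus (7) applies gradient tracking to a whole segment of the trajectory.

**Algorithm 1: GT-ASPD**

> **Start.** Set $z_i=0$ and draw $\widehat\nabla\phi_i(0)$. Compute $\overline P$ and the mean of these samples exactly. Let $c_i$ be the sample of node $i$ minus that mean.
>
> **For** $R=\sqrt\Delta,\ \sqrt\Delta/2,\ \sqrt\Delta/4,\dots$ **do**
>
> 1. If $\sigma\le\delta R/(16\kappa^2)$, run (4) with the sweep rule and $r=\lceil5\tau\rceil$. Otherwise, run (4) with the batch rule and the least integer $r$ satisfying (6).
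> 2. Set $\mathbf z\leftarrow W^r\mathbf v_N$.
> 3. Draw $\mathbf p=\widehat\nabla\phi(\mathbf z)$ and set $\mathbf c\leftarrow\mathbf p-W^r(\mathbf p-\mathbf c)$.

The exact average is needed only once. It is obtained by summing along a shortest-path tree and broadcasting the result, or by flooding labeled data if no tree is known. The start therefore takes at most $k_0=2D+1$ iterations, where $D$ is the diameter. All later communication is multiplication by $W$, with at most $B$ vectors and no matrix in a message.

## V. Main results and convergence analysis

Define
$$\ell_\Delta=\log\frac\Delta\epsilon,\qquad\ell_\sigma=\log\Big(2+\frac{\kappa^5\sigma^2}\epsilon\Big).$$

**Theorem 1.** *Let Assumptions 1–3 hold. Then $k_0=O(\tau\log(2+n/\tau))$, and the following statements are true.*

*(a) Suppose that every epoch uses the batch rule with one fixed integer $r\ge\tau\log(22\kappa^2/\delta)$, which requires no knowledge of $\Delta$ or $\sigma$. For all $k\ge k_0$,*
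$$\mathcal E_k\le8\Delta\cdot4^{-\frac{k-k_0}{3Nr}}+O\left(\frac{\sigma^2}{nr\sqrt\kappa}+\kappa^2e^{-2r/\tau}\sigma^2\right).$$

*(b) For $0<\epsilon\le\Delta/2$, Algorithm 1 achieves $\mathcal E_K\le\epsilon$ with*
$$K=O\left(\tau\log\Big(2+\frac n\tau\Big)+(\tau+\log\kappa)\sqrt\kappa\,\ell_\Delta+\tau\sqrt\kappa\,\ell_\sigma\min\{\ell_\Delta,\ell_\sigma\}+\frac{\sigma^2}{n\epsilon}\right).$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Fix any values of the constants in Assumptions 1–3 and of $n,\Delta,\epsilon$ such that $\min\{\kappa,\tau,n/\tau,\Delta/\epsilon\}\ge C_0$. There is a network satisfying Assumption 1 on which every zero-respecting method that guarantees $\mathcal E_K\le\epsilon$ for all instances has*
$$K=\Omega\left(\tau\log\Big(2+\frac n\tau\Big)+\tau\sqrt\kappa\,\ell_\Delta+\frac{\sigma^2}{n\epsilon}\right).$$
*If $\sigma^2/\epsilon\ge C_0\kappa^2\tau^8$, then in addition*
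$$K=\Omega\big(\tau\sqrt\kappa\,\ell_\sigma\min\{\ell_\Delta,\ell_\sigma\}\big),$$
*and this last bound holds on an instance in which all $f_i$ are equal.*

**Theorem 3.** *If Assumption 1 also requires $W$ to be symmetric, then Theorems 1 and 2 hold with $\tau=2/\sqrt{1-\lambda}$, provided that the algorithm replaces $W^r$ by Chebyshev mixing of degree $r$.*

Theorems 1(b) and 2 match when $\log\kappa\le\tau$ and either $\sigma=0$ or $\sigma^2/\epsilon\ge C_0\kappa^2\tau^8$. In the latter case $\ell_\sigma=\Theta(\log(\sigma^2/\epsilon))$, which gives (1). For all other parameters covered by Theorem 2, the bounds agree up to a constant factor and an additive $O(\sqrt\kappa\,\ell_\Delta\log\kappa+\tau\sqrt\kappa\log^2(\kappa\tau))$.

### A. The upper bound

We first show that (4) halves the distance to $z^*$ despite gradient errors, although $\phi$ need not be strongly convex.

**Lemma 1.** *Consider one copy of (4) with $\|u_0-z^*\|\le R$. Suppose that $q_t=\nabla\phi(w_t)+\xi_t+b_t$ for $t\le t_1$, where $\mathbb E[\xi_t\mid u_0,\dots,u_{t-1},\xi_1,\dots,\xi_{t-1}]=0$ and*
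$$\|\xi_t\|\le\sqrt N\,R/256,\qquad\|b_t\|\le R/256.$$
*Then $\|u_t-z^*\|\le2R$ and $\|v_t-z^*\|\le2R$ for $t\le t_1$. If $t_1=N$, then $\|v_N-z^*\|\le R/2$.*

*Proof.* Translate by $z^*$, adding the linear term $\langle Jz^*,\cdot\rangle$ to $\phi$ and the vector $Jz^*$ to $q_t$. We may then assume $z^*=0$ and $\nabla\phi(0)=0$. Let $e_t=\xi_t+b_t$ and
$$\Gamma(v,z)=\phi(v)-\phi(z)+\langle Jz,v-z\rangle.$$

We have $v_t-w_t=(\alpha_t/A_t)(u_t-u_{t-1})$. Smoothness and convexity of $\phi$ at $w_t$, together with (3), give for every $z$
$$A_t\phi(v_t)\le A_{t-1}\phi(v_{t-1})+\alpha_t\phi(z)+\alpha_t\langle\nabla\phi(w_t),u_t-z\rangle+\tfrac14|u_t-u_{t-1}|^2.$$
Substitute $\alpha_t\nabla\phi(w_t)=u_{t-1}-u_t-\alpha_tJu_t-\alpha_te_t$, and use
$$\begin{aligned}
2\langle u_{t-1}-u_t,u_t-z\rangle&=|u_{t-1}-z|^2-|u_t-z|^2-|u_t-u_{t-1}|^2,\\
\langle Ju_t,u_t-z\rangle&=\langle Jz,u_t-z\rangle,\\
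\alpha_t\langle e_t,u_{t-1}-u_t\rangle&\le\alpha_t^2|e_t|^2+\tfrac14|u_t-u_{t-1}|^2.
\end{aligned}$$
Sum over the steps and note that $A_tv_t=\sum_{l\le t}\alpha_lu_l$. On every sample path and for every $z$,
$$A_t\Gamma(v_t,z)+\tfrac12|u_t-z|^2\le\tfrac12|u_0-z|^2+\sum_{l\le t}\big(\alpha_l\langle e_l,z-u_{l-1}\rangle+\alpha_l^2|e_l|^2\big).\tag{8}$$
By (3) and the orthogonality of the $\xi_l$,
$$\sum_l\alpha_l^2\|e_l\|^2\le\frac{R^2}2,\qquad\sum_l\alpha_l\|b_l\|\le\frac R4,\qquad\Big\|\sum_l\alpha_le_l\Big\|\le R.$$

First take $z=0$, for which $\Gamma(v_t,0)\ge0$. Suppose that $\|u_l\|\le2R$ for $l<t$. Since $\mathbb E\langle\xi_l,u_{l-1}\rangle=0$, (8) gives $\frac12\|u_t\|^2\le\frac32R^2$. By induction $\|u_t\|\le2R$, and the convex combination $v_t$ obeys the same bound.

Now write $v_N=(x,y)$ and take $z=(0,y')$, where $y'$ has the direction of $\overline Px$ and length $|x|/\sqrt{\kappa_y}$. Then $|z|\le|v_N|$ and
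$$\Gamma(v_N,z)\ge\tfrac12|y|^2-\tfrac{\kappa_y}2|y'|^2+\langle y',\overline Px\rangle\ge\tfrac12|v_N|^2.$$
This random $z$ is allowed because (8) holds pathwise. Taking expectations and using $\|z\|\le2R$, we obtain
$$32\|v_N\|^2\le(R^2+\|z\|^2)+R\|z\|+\tfrac12R^2+\tfrac12R^2\le8R^2.\qquad\square$$

We next control the network errors. Call the state $(\mathbf z,\mathbf c)$ *$R$-accurate* if $\bar c=0$ and
$$\|\bar z-z^*\|\le R,\qquad\|\tilde{\mathbf z}\|\le\delta R/\kappa,\qquad\|\mathbf c-\mathbf c^*\|\le8(\kappa R+\sigma).$$
Such a state has error at most $2R^2$, and it is $R'$-accurate for every $R'\ge R$.

**Lemma 2.** *Suppose that an epoch starts from an $R$-accurate state. Suppose that it uses either the batch rule with (6), or the sweep rule with $r=\lceil5\tau\rceil$ and $\sigma\le\delta R/(16\kappa^2)$. Then it ends in an $R/2$-accurate state.*

*Proof.* Under the batch rule, let $\xi_t$ be the average of the $nr$ sampling errors of step $t$. It has conditional mean zero, and $\|\xi_t\|^2\le\sigma^2/(nr)\le NR^2/2^{16}$. Under the sweep rule, let $\xi_t=0$. Call step $t$ *good* if
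$$\|\tilde{\mathbf q}_t\|\le\frac{\delta R}\kappa,\qquad\Big\|\bar q_t-\xi_t-\frac1n\sum_i\nabla\phi_i(w_{i,t})\Big\|\le\delta R.$$
We show by induction that all steps are good.

Suppose that steps $1,\dots,t_0$ are good. Recursion (4) is linear and identical at all nodes, so the averages and the disagreements each obey it. The resolvent is nonexpansive and $A_N=64$. Hence the disagreements of $\mathbf u_t,\mathbf v_t,\mathbf w_t$ have norm at most $65\delta R/\kappa$ for $t\le t_0$.

By smoothness of the $\phi_i$, the averages satisfy the hypothesis of Lemma 1 with $\|b_t\|\le66\delta R\le R/256$. Therefore
$$\|\mathbf u_{t_0}-z^*\|\le3R,\qquad\|\mathbf v_{t_0}-z^*\|\le3R.\tag{9}$$
Moreover, any query $\mathbf w$ with $\|\mathbf w-z^*\|\le3R$ satisfies
$$\|\widehat\nabla\phi(\mathbf w)-\mathbf c-\nabla\phi(z^*)\|\le\sigma+3\kappa R+\|\mathbf c-\mathbf c^*\|\le11(\kappa R+\sigma).\tag{10}$$

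*Batch rule.* By (9), inequality (10) applies to $\mathbf w_{t_0+1}$. Then (2) and (6) give $\|\tilde{\mathbf q}_{t_0+1}\|\le\delta R/\kappa$. The second quantity in the definition of a good step is zero because $\bar c=0$. So step $t_0+1$ is good.

*Sweep rule.* On the block that starts after $t_0$, use the norm $\|\mathbf q\|_*=\max_{j\ge1}2^{-j}\|\mathbf q_{t_0+j}\|$.

Changing $q_l$ by a vector $\zeta$ changes each $u_t$, $t\ge l$, by at most $\alpha_l|\zeta|$. We have $A_tw_t=\sum_{j<t}\alpha_ju_j+\alpha_tu_{t-1}$. So $w_t$ is unchanged for $t\le l$, and it changes by at most $(t-l+1)(\alpha_t^2/A_t)|\zeta|$ for $t>l$. By (3) and $\sum_{j\ge1}(j+1)2^{-j}=3$,
$$\kappa\|\mathbf w(\mathbf q)-\mathbf w(\mathbf q')\|_*\le\tfrac3{32}\|\mathbf q-\mathbf q'\|_*.\tag{11}$$

For the analysis, let $\mathbf p^S$ denote the exact local gradients at $\mathbf w(\mathbf q^S)$. Define
$$E_s=\|\tilde{\mathbf q}^s\|_*+\|\mathbf p^s-\mathbf p^{s-1}\|_*.$$
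From (2) and (7), $\|\tilde{\mathbf q}^{s+1}\|_*\le e^{-5}E_s$ and
$$\|\mathbf q^{s+1}-\mathbf q^s\|_*=\|(W^r-I)\tilde{\mathbf q}^s+W^r(\mathbf p^s-\mathbf p^{s-1})\|_*\le2E_s.$$
The sampling error of one sweep has $\|\cdot\|_*$-norm at most $\sigma/2$. Hence (11) gives $\|\mathbf p^{s+1}-\mathbf p^s\|_*\le\frac3{16}E_s+\sigma$, and so
$$E_{s+1}\le\tfrac12E_s+\sigma.$$

To bound $E_0$, let $\mathbf q^*$ have all entries equal to $\nabla\phi(z^*)$. With this input, $u_t-z^*=(I+\alpha_tJ)^{-1}(u_{t-1}-z^*)$. Thus (9) gives $\|\mathbf w_t(\mathbf q^*)-z^*\|\le3R$ throughout the block. By (10), $\|\mathbf q^0-\mathbf q^*\|_*\le11(\kappa R+\sigma)$. Using (11) once more,
$$E_0\le\big(1+\tfrac3{32}\big)11(\kappa R+\sigma)+6\kappa R+2\sigma\le20\kappa R.$$
It follows that $E_S\le20\kappa R\,2^{-S}+2\sigma\le\delta R/(4\kappa^2)$.

Since $2^B\le4\kappa$, both $\|\tilde{\mathbf q}^S_t\|$ and $\|\mathbf p_t^S-\mathbf p_t^{S-1}\|$ are at most $\delta R/\kappa$ for every $t$ in the block. Averaging (7) gives $\bar q^S=\bar p^{S-1}$. Therefore all steps of the block are good.

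*End of the epoch.* Both rules have $r\ge5\tau$. By Lemma 1 and (2), the new estimate $\mathbf z^+$ satisfies
$$\|\bar z^+-z^*\|\le R/2,\qquad\|\tilde{\mathbf z}^+\|\le65e^{-5}\delta R/\kappa\le\delta R/(2\kappa).$$
Let $\mathbf e=\mathbf p-(\nabla\phi_i(z^*))_i$, so that $\|\mathbf e\|\le\kappa R+\sigma$. The new correction has mean zero, and
$$\mathbf c^+-\mathbf c^*=(I-W^r)\mathbf e+W^r(\mathbf c-\mathbf c^*).$$
The norm of this difference is at most $(2+8e^{-5})(\kappa R+\sigma)\le8(\kappa R/2+\sigma)$. $\square$

**Proof of Theorem 1.** We first bound the diameter. If $n\le\tau$, then $D\le\tau$. Otherwise fix nodes $i,j$. Let $U$ be the set reached from $i$, and $U'$ the set that reaches $j$, within $\lceil\tau\rceil$ hops. By strong connectivity, each set has at least $\tau$ nodes. For an integer $r>\tau\max\{1,\log(n/\tau)\}$, (2) gives
$$\mathbf 1_{U'}^\top W^r\mathbf 1_U\ge\sqrt{\#U\cdot\#U'}\,\big(\tau/n-e^{-r/\tau}\big)>0.$$
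So a path of at most $r$ hops leads from $U$ to $U'$, and $D=O(\tau\log(2+n/\tau))$.

The initial state is $\sqrt\Delta$-accurate, because $\tilde{\mathbf z}=0$ and $\|\mathbf c-\mathbf c^*\|\le\kappa\sqrt\Delta+\sigma$.

(a) For the given $r$, condition (6) holds whenever
$$R\ge R_{\min}:=\max\Big\{\frac{22\kappa\sigma e^{-r/\tau}}\delta,\ \frac{256\,\sigma}{\sqrt{nrN}}\Big\}.$$
By Lemma 2, the error after $j$ epochs is at most $2\max\{4^{-j}\Delta,R_{\min}^2\}$. Each epoch takes at most $2Nr+2r+1\le3Nr$ iterations, which proves the claim.

(b) By Lemma 2, it suffices to run the $O(\ell_\Delta)$ epochs with $R^2>\epsilon/2$. Since $S=O(B)$ and $B\le N$, a sweep epoch takes at most
$$\lceil N/B\rceil\big(1+S(B+r)\big)+2r+1=O\big(\sqrt\kappa\,(\tau+\log\kappa)\big)$$
iterations.

A batch epoch has $\epsilon/2<R^2<(16\kappa^2\sigma/\delta)^2$, so there are $O(\min\{\ell_\Delta,\ell_\sigma\})$ of them. If one occurs, then $\kappa^4\sigma^2/\epsilon=\Omega(1)$, and hence $\log(2\kappa)=O(\ell_\sigma)$. By (6), its length is
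$$O(Nr)=O\Big(\tau\sqrt\kappa\,\ell_\sigma+\frac{\sigma^2}{nR^2}\Big).$$
The last terms form a geometric series with sum $O(\sigma^2/(n\epsilon))$. $\square$

### B. The lower bound

We use the existence of expanders [23] in the following form. There is an absolute even constant $d$ such that, for every number of vertices, some connected $d$-regular multigraph (loops allowed) satisfies
$$\min_{\beta\in\mathbb R}\sum_u(f_u-\beta)^2=O\Big(\sum_{\text{edges }uu'}(f_u-f_{u'})^2\Big)\quad\text{for all real }f.\tag{12}$$

**Lemma 3.** *If $\tau$ and $n/\tau$ exceed an absolute constant, then some $n$-node network satisfies Assumption 1 and has the following properties, with $C_1$ absolute.*

*(i) For every node and every $r\ge0$, at most $C_1\tau e^{C_1r/\tau}$ nodes reach it, or are reached from it, within $r$ hops.*

*(ii) There are disjoint sets $\mathcal I,\mathcal O$, of $\Omega(n)$ nodes each, such that every path from $\mathcal I$ to $\mathcal O$ has length $\Omega(\tau)$.*

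*Proof.* Let $h=\lfloor c_0\tau\rfloor$ for a small absolute $c_0>0$. Split the nodes into groups of sizes $n_u\in[3h,6h]$, indexed by the vertices $u$ of an expander. Label the nodes of group $u$ as $(u,1),\dots,(u,n_u)$. Replace each expander edge by two opposite arcs, and introduce these weighted edges:

- *Backward:* $(u,l)\to(u,k)$ for $k<l$, with weight $1/h^2$.
- *Cross:* $(u,n_u-h+k)\to(u',k)$ for each arc $u\to u'$ and $1\le k\le h$, with weight $1/h$.
- *Forward:* $(u,k)\to(u,k+1)$ for $k<n_u$, with weight $k(n_u-k)/h^2+(d/h)\min\{k,h,n_u-k\}$.

Every initial segment of a group has equal inflow and outflow, so every node does too. Each node has total outgoing weight at most $\omega=15+2d$. With $\mathcal L$ the weighted Laplacian, set $W=I-\mathcal L/(2\omega)$. Both $W$ and $2W-I$ are doubly stochastic. Thus $|2W-I|\le1$, which gives
$$|Wv|^2\le v^\top Wv=|v|^2-\frac{\mathcal D}{4\omega},\qquad\mathcal D:=\sum_{\text{edges}}\text{weight}\cdot(v_{\rm head}-v_{\rm tail})^2.\tag{13}$$

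Let $f_u$ be the mean of $v$ on group $u$, and let $\mathcal V=\sum_{u,k}(v_{(u,k)}-f_u)^2$. The backward edges give $\mathcal D\ge3\mathcal V/h$. Splitting $f_u-f_{u'}$ into three differences along a cross edge, and averaging over $k$, gives
$$\sum_{u\to u'}(f_u-f_{u'})^2\le3\mathcal D+3d\,\mathcal V/h=O(\mathcal D).$$
For $v\perp\mathbf 1$, (12) now yields
$$|v|^2\le\mathcal V+6h\min_\beta\sum_u(f_u-\beta)^2=O(h\mathcal D).$$
By (13), $|W-\frac1n\mathbf 1\mathbf 1^\top|\le1-\Omega(1/h)$. This is at most $\lambda$ when $c_0$ is small enough.

Let $\mathcal I$ consist of the first $h$ nodes of each group, and $\mathcal O$ of the last $h$. No edge increases the second label by more than one, which proves (ii). For the same reason, a path of length $r$ contains at most $1+r/h$ cross edges. So a ball of radius $r$, in either direction, has at most $6h(d+1)^{1+r/h}$ nodes. This proves (i). $\square$

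**Proof of Theorem 2.** We use the network of Lemma 3 and prove each term on its own instance. The largest term is at least a constant fraction of their sum.

*Step 1: Embedding.* Let $\psi_i$ be convex $(\kappa-1)$-smooth functions of a vector $a=(a_1,\dots,a_p)$, with average $\psi$. Let $a^*$ minimize $\psi(a)+\frac12|a|^2$.

- If $\kappa=\kappa_x$, take $x=a$, $g_i=\psi_i$, $P_i=\sqrt{\kappa_y}\,I$, and $h_i=\frac{\kappa_y}2|y|^2$. Then $z^*=(a^*,a^*/\sqrt{\kappa_y})$.
- If $\kappa=\kappa_y$, take $x\in\mathbb R$, $y=(y_0,a)$, $g_i=0$, $P_ix=(\sqrt{\kappa_y}\,x,0)$, and $h_i=\frac12|y|^2+\psi_i(a)$. Then $z^*=(0,0,a^*)$.

In both cases Assumption 2 holds and $|z^*|^2\le2|a^*|^2$. The $P_i$ connect only coordinates with the same index, where the scalars $x,y_0$ of the second case have index zero.

*Step 2: The start-up term.* Take $p=1$, $\psi_1(a)=-n\sqrt{\Delta/2}\,a$, all other $\psi_i=0$, and no noise. A node more than $K$ hops from node 1 outputs zero and has error at least $\Delta/2$. So at least half of the nodes must lie within $K$ hops of node 1. Lemma 3(i) gives $K=\Omega(\tau\log(2+n/\tau))$.

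*Step 3: A chain with bounded forces.* Let $M=\lfloor c_1\sqrt\kappa\rfloor\ge2$ for a small absolute $c_1>0$. Let $\rho=1-1/M$, so that $\rho^M\ge1/4$. Define the constants
$$a_0=\sqrt{\Delta/(2M)},\qquad a_j^*=a_0\rho^j,\qquad\Delta_j=M(a_j^*)^2=\tfrac12\Delta\rho^{2j}.$$
Let $j_*$ be the largest $j$ with $\Delta_j\ge64\epsilon$, and let $p=j_*+M$. Since $\Delta_j$ falls by a factor of at most 16 over $M$ indices, we have $j_*\ge M$ and $j_*=\Omega(M\ell_\Delta)$.

Let $\chi_j$ be a convex function whose derivative $\chi_j'(s)$ equals $M^2\rho s$ clipped to $[-Ma_j^*,Ma_j^*]$. Set
$$\psi(a)=\sum_{j=1}^p\chi_j(a_j-a_{j-1})+\frac{M-1}2a_p^2.$$
We have $\chi_j'(a_j^*-a_{j-1}^*)=-Ma_j^*$ and $Ma_{j+1}^*=(M-1)a_j^*$. Hence $\nabla\psi(a^*)+a^*=0$, so $a^*$ is the minimizer. Also $|a^*|^2\le Ma_0^2=\Delta/2$.

An estimate that vanishes at all indices $j\ge j_*$ has error at least $\rho^{2M}\Delta_{j_*}\ge4\epsilon$. If $\mathcal E_K\le\epsilon$, there is therefore a node $i$ such that, with probability at least $3/4$, some index $j\ge j_*$ is available at $(i,K+1)$.

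For both oracles below, a query supported on indices smaller than $j$ has an answer supported on indices at most $j$. Its $j$-th entry comes only from $\chi_j'(-a_{j-1})$. We say that such a query *reveals* $j$ if that entry is nonzero.

On the event above, take an earliest query visible from $(i,K+1)$ whose answer has a nonzero index at least $j_*$. It reveals $j_*$, and so it has $a_{j_*-1}\ne0$. Repeating the argument from that query, we obtain queries $Q_1,\dots,Q_{j_*}$ such that $Q_j$ reveals $j$, each is visible from the next, and the last is visible from $(i,K+1)$.

*Step 4: The noiseless term.* Give the odd-numbered $\chi_j$ to the nodes of $\mathcal I$, multiplied by $n/\#\mathcal I$. Give the even-numbered ones to the nodes of $\mathcal O$, multiplied by $n/\#\mathcal O$. Give the final quadratic term to all nodes. The average is $\psi$, and each $\psi_i$ is $O(M^2)$-smooth, which is admissible for small $c_1$.

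With exact gradients, the $Q_j$ alternate between $\mathcal I$ and $\mathcal O$. Lemma 3(ii) gives $K=\Omega(\tau j_*)=\Omega(\tau\sqrt\kappa\,\ell_\Delta)$.

*Step 5: A masked oracle.* Now let $\sigma>0$ and $\psi_i=\psi$ for all $i$. Attach an independent uniform variable $U\in[0,1]$ to each pair (node, iteration), and let $\pi_j=\min\{1,M\Delta_j/\sigma^2\}$.

At a query $a$, let $j$ be one plus its last nonzero index, with $j=1$ if $a=0$. If $j\le p$, multiply the $j$-th entry of $\nabla\psi(a)$ by $\mathbf 1\{U\le\pi_j\}/\pi_j$. The square of the true entry is at most $(Ma_j^*)^2=M\Delta_j$. The oracle is therefore unbiased, with variance at most $\sigma^2$. A query can reveal $j$ only if $U\le\pi_j$.

Let $V(r)$ be the largest number of nodes that reach one node within $r$ hops. For $\theta>0$, let $Z(\theta)=\sum_{r\ge1}V(r)e^{-\theta r}$.

Fix $\mathcal S\subseteq\{1,\dots,j_*\}$ and trace the queries $Q_j$, $j\in\mathcal S$, backward from $(i,K+1)$. Their successive time gaps satisfy $r_j\ge1$ and $\sum_jr_j\le K$. For given gaps, there are at most $\prod_jV(r_j)$ possible sequences of locations. The uniform variables of any fixed sequence are distinct, so they all pass their tests with probability $\prod_j\pi_j$. A union bound, together with $1\le e^{\theta(K-\sum_jr_j)}$, gives
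$$\frac34\le e^{\theta K}\prod_{j\in\mathcal S}\big(\pi_jZ(\theta)\big).\tag{14}$$
The two remaining terms follow from (14). Write $X=\sigma^2/\epsilon$.

*Step 6: The statistical term.* Let $\mathcal S$ consist of the last $M$ indices up to $j_*$. For these, $\Delta_j\le16\Delta_{j_*+1}<1024\epsilon$, so $\pi_j\le1024M/X$. Since $V(r)\le n$, we have $Z(\theta)\le n/\theta$. With $\theta=1024\,e\,nM/X$, (14) becomes $\frac34\le e^{\theta K-M}$. Hence $K\ge M/(2\theta)=\Omega(X/n)$.

*Step 7: The squared logarithm.* Suppose that $X\ge C_0\kappa^2\tau^8$, so that $\ell_\sigma=\Theta(\log X)$. Let
$$\mathcal S=\{1\le j\le j_*:\ \Delta_j\le\epsilon\sqrt X\}.$$
The decay rate of $\Delta_j$ gives $\#\mathcal S=\Omega(M\min\{\ell_\Delta,\log X\})$.

Take $\theta=(C_1+1)/\tau$. Lemma 3(i) gives $Z(\theta)\le C_1\tau^2$. For $j\in\mathcal S$ and large $C_0$,
$$\pi_jZ(\theta)\le C_1M\tau^2/\sqrt X\le X^{-1/4}.$$
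By (14), $\theta K\ge\frac14\,\#\mathcal S\,\log X-\log\frac43$. This is the claimed bound $K=\Omega(\tau\sqrt\kappa\,\ell_\sigma\min\{\ell_\Delta,\ell_\sigma\})$. $\square$

### C. Symmetric weights

**Proof of Theorem 3.** Let $T_r$ be the Chebyshev polynomial of degree $r$. Replace $W^r$ by $T_r(W/\lambda)/T_r(1/\lambda)$, or keep $W^r$ if $\lambda=0$. This operator takes $r$ iterations and preserves averages. For $r\ge\tau$, it contracts disagreements by the factor
$$1/T_r(1/\lambda)\le2e^{-r\sqrt{1-\lambda}}\le e^{-r/\tau}.$$
Thus (2) holds for every $r$ used in the proof of Theorem 1, and that proof applies unchanged.

For the lower bound, it suffices to prove Lemma 3 with a symmetric matrix. Let $h=\lfloor c_0\tau\rfloor$. Replace each edge of an expander by an undirected path with at least $6h$ and at most $O(h)$ interior nodes, choosing the sizes so that there are $n$ nodes in total. Let $W=I-\mathcal L/(2d)$, with unit edge weights in $\mathcal L$, and let $\mathcal D=v^\top\mathcal Lv$.

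By Cauchy–Schwarz, the squared difference of $v$ between two nodes of one path is at most $O(h)$ times that path's contribution to $\mathcal D$. Applying (12) to the original vertices gives $\sum_u(v_u-\beta)^2=O(h\mathcal D)$ for some $\beta$. Summing along the paths then gives $|v-\beta\mathbf 1|^2=O(h^2\mathcal D)$. As in (13), $|W-\frac1n\mathbf 1\mathbf 1^\top|\le1-\Omega(1/h^2)\le\lambda$ for small $c_0$.

Distinct original vertices are more than $6h$ hops apart and have degree $d$, which gives property (i). For (ii), let $\mathcal I$ be the set of nodes within $h$ hops of an original vertex, and let $\mathcal O$ be the set of nodes at least $2h$ hops from all of them. $\square$

## VI. Conclusion

We strengthened the qualitative guarantee of [1] to an accelerated linear rate with an explicit error ball, and to exact convergence with linear speedup. For zero-respecting methods, the resulting complexity is optimal up to an absolute constant in the regime of (1), on both directed and undirected networks. The second embedding in Step 1 transfers both bounds to distributed strongly convex minimization. In the model with one sample per communication round, the logarithmic overhead of near-optimal methods therefore cannot be removed entirely. We leave open the two additive gaps described after Theorem 3, and the extension of the lower bound beyond zero-respecting methods.
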